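# Minimal Triggering Rates of Distributed Model Predictive Control for Smooth Multi-agent Systems with Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order in a small disturbance bound $\eta$, how often the agents of a constrained nonlinear network must measure and re-plan. The agents are dynamically decoupled, share state constraints and an average cost, and run open loop between triggers. First, an asynchronous self-triggered distributed model predictive controller is built around a periodic reference chosen offline. Under a local controllability condition, it keeps predictions within $\delta$ of the true states, and the triggering rate of each agent is asymptotically at most $\lambda_i/\log(\delta/\eta)$, up to an arbitrarily small increase of $\lambda_i$. Here $\lambda_i$ is the positive part of the agent's top Floquet exponent. Then a matching converse is proved for $C^\infty$ dynamics as $\delta\to0$ and $\eta/\delta\to0$, without any hyperbolicity assumption. This gives the exact region of worst-case costs and rates for self-triggered control. With convex input sets and controllable linearizations, centralized event triggering achieves nothing more. For $C^r$ dynamics the converse loses a term of order $1/r$, and an example shows that the self-triggered converse must lose this much. Finally, for invertible agents satisfying further rank and connectivity conditions, the accuracy requirement can be dropped and the top exponent replaced by the mean exponent.

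## 1 Introduction

In distributed model predictive control (DMPC), each agent repeatedly measures its state, solves an optimal control problem (OCP), and sends a prediction to its neighbors. Event-triggered DMPC saves resources by doing this only when a monitored error becomes large. Self-triggered DMPC also dispenses with the monitoring, since each agent fixes its next update time in advance.

Robust self-triggered designs with adaptive horizons are given in [1], [2], and a min–max design for asynchronous agents in [3]. Chen and Li [4] propose an asynchronous scheme whose trigger uses only the agent's own dynamics, and they leave the conservativeness of that trigger as an open issue. Their generator, like the recent event-triggered design [5], rests on a Lipschitz estimate of the prediction error. With disturbance bound $\eta$ and error tolerance $\delta$, the estimate in [4] allows intervals of about $\log(\delta/\eta)/\log(1+L_i)$, where $L_i$ is a Lipschitz constant. Other generators use reachable sets [6] or cost sensitivities [7]. Such results certify particular designs. They do not say how much is left to gain, or whether monitoring and neighbor information would help.

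Fundamental limits are better understood for bit rates. The value of event timing is studied for linear plants in [8]. For nonlinear plants, invariance entropy [9] is bounded above by sums of positive Floquet exponents, and matching formulas are proved under uniform hyperbolicity [10], [11]. Networks are treated in [12] and rate–cost trade-offs in [13]. Counting triggers is a different problem, because a trigger delivers an exact measurement and only the disturbance limits how long it stays useful. To the best of our knowledge, the minimal triggering rate has not been characterized for general smooth constrained systems.

The main difficulty is the converse. An unstable linearization does not by itself force a trigger, since the nonlinear dynamics may fold the errors back before they reach the tolerance. We show that this cannot lower the leading-order rate for $C^\infty$ systems, although it can for every finite order of smoothness. The contributions are as follows.

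i) For locally controllable $C^\infty$ agents and vanishing tolerance, the exact asymptotic region of costs and per-agent rates of self-triggered control is found (Theorems 1 and 2). It is attained by an asynchronous DMPC algorithm whose triggers use no online neighbor information. With convex input sets and controllable linearizations, it is also the region of centralized event-triggered control.

ii) For $C^r$ agents, the worst-case error of this characterization for self-triggered control is shown to be of exact order $1/r$ (Theorems 2 and 3).

iii) For invertible $C^2$ agents satisfying Assumptions 3 and 4 below, the region is described by ordinary average costs, even when only constraint satisfaction is required (Theorem 4). The optimal rate can then be far below the value suggested by the linearization at the set point.

All results concern worst-case disturbances and long-run averages.

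*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_P^2=x^TPx$, and $\rho(\cdot)$ is the spectral radius. We write $\log^+a=\max\{0,\log a\}$. The groups $SL(n)$ and $SO(n)$ consist of the real matrices, respectively the orthogonal matrices, with determinant one. The letter $C$ denotes constants that may change from line to line and never depend on $\eta$, $\delta$ or the control scheme.

## 2 Preliminaries and Problem Statements

### 2.1 System Definition

Agent $i\in\{1,\dots,M\}$ obeys

$$x_i(k+1)=f_i(x_i(k),u_i(k))+w_i(k),\qquad \|w_i(k)\|\le\eta, \tag{1}$$

with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. The joint state $x=(x_1,\dots,x_M)$ starts at a given $x^0\in\mathcal X$ and must stay in the bounded open set $\mathcal X$, which may couple the agents. The inputs lie in bounded open sets $\mathcal U_i$, with product $\mathcal U$. The stage cost $\ell(x,u)$ is any continuous function, for example a sum of individual and consensus terms.

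**Assumption 1.** Each $f_i$ is of class $C^r$ on $\mathbb R^{n_i}\times\mathbb R^{m_i}$, where $2\le r\le\infty$.

Let $\mathcal X_i$ be the projection of $\mathcal X$ on agent $i$, and let $\mathcal K_i$ be its closed $1$-neighborhood. Put

$$\Lambda=\max_i\ \sup_{\mathcal K_i\times\mathcal U_i}\log^+\|\partial_xf_i\|.$$

A trajectory of (1) with $w=0$ is called *nominal*. We write $\varphi_i(l;x,\mathbf u)$ for the nominal state reached from $x$ after $l$ steps of the input sequence $\mathbf u$. Along a nominal trajectory, $\Phi_i(k,s)$ is the product of the Jacobians $\partial_xf_i$ at times $k-1,\dots,s$.

Fix an integer $\nu\ge1$ and let $G_i(x,\mathbf u)=\partial_{\mathbf u}\varphi_i(\nu;x,\mathbf u)$. A window of $\nu$ steps is *regular* if $G_i$ has full row rank, that is, if the linearization along it is controllable.

**Assumption 2.** For all $i$, $x\in\mathcal X_i$ and $\mathbf u\in\mathcal U_i^\nu$, there are inputs $\mathbf v$ arbitrarily close to $\mathbf u$ such that $\varphi_i(\nu;x,\mathbf v)=\varphi_i(\nu;x,\mathbf u)$ and $G_i(x,\mathbf v)$ has full row rank.

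This condition is modeled on Coron's return method [14], and it holds for unicycles (Section 5). The results on event triggering use a stronger one.

**Assumption 3.** Each $\mathcal U_i$ is convex, and $G_i$ has full row rank on the closure of $\mathcal X_i\times\mathcal U_i^\nu$.

### 2.2 Problem Formulation

A *scheme* selects triggering instants $0=k_i^0<k_i^1<\cdots$ for each agent, possibly finitely many. At $k_i^t$ it selects a plan $\hat{\mathbf u}_i=(\hat u_i(0),\hat u_i(1),\dots)$, which is applied until the next trigger of that agent. The associated prediction is $\hat x_i(l)=\varphi_i(l;x_i(k_i^t),\hat{\mathbf u}_i)$.

In an *event-triggered* scheme, all decisions at time $k$ are arbitrary functions of the joint history $x(0),\dots,x(k)$. Thus centralized control and permanent monitoring are allowed. The scheme is *self-triggered* if $k_i^{t+1}\in\mathbb N\cup\{\infty\}$ is already fixed at $k_i^t$.

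Let $\delta\in(0,\infty]$. A scheme is *$(\eta,\delta)$-admissible* if its planned inputs lie in some compact subset of $\mathcal U$ and, for every disturbance,

$$x(k)\in\mathcal X,\qquad \|x_i(k)-\hat x_i(k-k_i^t)\|\le\delta\quad (k_i^t\le k<k_i^{t+1}). \tag{2}$$

The second condition is the error bound on which constraint tightening and the neighbors rely. It is void when $\delta=\infty$.

Let $\mathcal T_i(k)$ count the triggers of agent $i$ before time $k$. The cost and the rates of a scheme are

$$J=\sup_w\limsup_{k\to\infty}\frac1k\sum_{s<k}\ell(x(s),u(s)),\qquad R_i=\sup_w\limsup_{k\to\infty}\frac{\mathcal T_i(k)}k .$$

Write $\bar\delta=\min\{\delta,1\}$, and fix a sequence $(\eta_p,\delta_p)$ with $\eta_p/\bar\delta_p\to0$.

**Definition 1.** A point $(J,\beta)\in\mathbb R\times\mathbb R^M$ is *achievable* if, for all large $p$, there are $(\eta_p,\delta_p)$-admissible schemes whose costs $J_p$ and rates $R_{i,p}$ satisfy

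$$\limsup_pJ_p\le J,\qquad \limsup_pR_{i,p}\log(\bar\delta_p/\eta_p)\le\beta_i\quad\text{for all }i .$$

The points achievable by self-triggered and event-triggered schemes form the sets $\mathcal A_{\rm s}\subseteq\mathcal A_{\rm e}$.

Both sets are closed, by a diagonal argument. We shall describe them using only the disturbance-free system.

A *reference* $\gamma=(\bar x(k),\bar u(k))_{k\ge0}$ is an eventually periodic nominal trajectory in $\mathcal X\times\mathcal U$ that starts at $x^0$. Let $T$ be its period and $J(\gamma)$ its average cost over a period. For large $k$, define

$$\lambda_i(\gamma)=\frac1T\log^+\rho(\Phi_i(k+T,k)),\qquad \mu_i(\gamma)=\frac1{n_iT}\log^+|\det\Phi_i(k+T,k)| .$$

These are the positive parts of the top and the mean Floquet exponent. Set

$$\mathcal R=\operatorname{cl}\bigcup_\gamma\big\{(J,\beta):J\ge J(\gamma),\ \beta_i\ge\lambda_i(\gamma)\text{ for all }i\big\}, \tag{3}$$

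and define $\mathcal R_{\det}$ in the same way with $\mu_i$ in place of $\lambda_i$.

## 3 Self-triggered DMPC Algorithm

This section constructs a controller from a reference $\gamma$ and a number $\varepsilon>0$. It uses Assumptions 1 and 2.

### 3.1 DMPC Optimization Problem

Call $\gamma$ *regular* if every period contains a window that is regular for all agents. Any reference can be made regular: pass to a multiple of the period, and perturb the inputs on one window per period by Assumption 2. The spectral radius is continuous, so $J(\gamma)$ and $\lambda_i=\lambda_i(\gamma)$ change arbitrarily little. We therefore take $\gamma$ regular, and choose $N$ so that any $N$ consecutive steps contain a regular window.

Errors are measured in norms adapted to $\gamma$, as is common in robust MPC [15]. Let

$$P_i(k)=\sum_{l\ge0}e^{-2(\lambda_i+\varepsilon)l}\,\Phi_i(k+l,k)^T\Phi_i(k+l,k).$$

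The series converges and takes finitely many values, so $I\le P_i(k)\le\kappa^2I$ for some $\kappa$. Define

$$g_i(k,x_i,u_i)=\|P_i(k+1)^{1/2}\,\partial_xf_i(x_i,u_i)\,P_i(k)^{-1/2}\|,\qquad a_i=e^{\lambda_i+2\varepsilon}.$$

Shifting the series by one step shows that $g_i\le e^{\lambda_i+\varepsilon}$ on $\gamma$. Hence there is $\alpha\in(0,1]$ with the following property. Whenever $\|x_i-\bar x_i(k)\|\le2\alpha$ and $\|u_i-\bar u_i(k)\|\le\alpha$ for all $i$,

$$(x,u)\in\mathcal X\times\mathcal U,\qquad g_i(k,x_i,u_i)\le a_i,\qquad \ell(x,u)\le\ell(\bar x(k),\bar u(k))+\varepsilon. \tag{4}$$

At a triggering instant $k$, agent $i$ solves

$$\mathcal P_i:\quad\min_{\hat u_i(0),\dots,\hat u_i(N-1)}\ \sum_{l<N}\ell_i\big(\hat x_i(l),\hat u_i(l),x^{\rm ref}_{\mathcal N_i}(k+l)\big)$$

subject to the nominal dynamics from $\hat x_i(0)=x_i(k)$ and to

$$\|\hat x_i(l)-\bar x_i(k+l)\|\le\alpha,\quad \|\hat u_i(l)-\bar u_i(k+l)\|\le\alpha\quad(l<N),\qquad \hat x_i(N)=\bar x_i(k+N). \tag{5}$$

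Here $\ell_i$ is any continuous local cost and $\mathcal N_i$ is the set of neighbors. For $l\ge N$ the plan continues with $\hat u_i(l)=\bar u_i(k+l)$, so the prediction stays on the reference.

### 3.2 Asynchronous Information Aggregation

For $j\in\mathcal N_i$, the sequence $x_j^{\rm ref}$ is the latest prediction received from agent $j$, or $\bar x_j$ if none has arrived. It enters only the objective of $\mathcal P_i$. Delayed or lost messages therefore do not affect the guarantees below.

### 3.3 Self-Triggered Generator

Let $d=\min\{\delta,\delta_0\}$, where $\delta_0\le\alpha$ is fixed in Theorem 1. Agent $i$ computes

$$\Gamma(0)=0,\qquad \Gamma(l+1)=\kappa\eta+\Gamma(l)\max_{\|e\|\le d}g_i(k+l,\hat x_i(l)+e,\hat u_i(l)), \tag{6}$$

and takes the inter-execution time

$$H=\max\{h\le\bar H_i:\ \Gamma(l)\le d\text{ for all }l\le h\}. \tag{7}$$

The cap $\bar H_i$ is any integer not smaller than

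$$H_i^0=\left\lfloor\frac{\log\big((a_i-1)d/(\kappa\eta)\big)}{\lambda_i+2\varepsilon}\right\rfloor. \tag{8}$$

**Algorithm 1** (agent $i$, starting at $k=0$).

1. Measure $x_i(k)$ and form $x^{\rm ref}_{\mathcal N_i}$.
2. Solve $\mathcal P_i$ and send the prediction to the neighbors.
3. Compute $H$ from (6) and (7).
4. Apply the first $H$ inputs of the plan, set $k\leftarrow k+H$, and return to step 1.

**Remark 1.** The size of $\mathcal P_i$ does not depend on $\eta$. The reference is chosen jointly and offline, and the agents share the time index. We make no claim that a nearly optimal reference is easy to compute.

## 4 Analysis

We first establish the guarantees of Algorithm 1 and then show that they cannot be improved. The last two subsections treat finite smoothness and invertible agents.

### 4.1 Recursive Feasibility

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every regular reference $\gamma$ and $\varepsilon>0$, there are $\delta_0,c>0$ such that the following holds whenever $\eta\le c\min\{\delta,\delta_0\}$. Each $\mathcal P_i$ is recursively feasible, and Algorithm 1 is $(\eta,\delta)$-admissible with

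$$J\le J(\gamma)+\varepsilon,\qquad R_i\le1/H_i^0 .$$

Consequently, $\mathcal R\subseteq\mathcal A_{\rm s}$.

*Proof.* Starting near $\bar x_i(k)$, apply $\bar u_i$ up to the next regular window. By the implicit function theorem, a small change of the inputs in this window returns the nominal state exactly to the reference. All deviations tend to zero with the initial deviation. Since $\gamma$ has finitely many phases, there is $\delta_0\le\alpha$ such that $\mathcal P_i$ is feasible whenever $\|x_i(k)-\bar x_i(k)\|\le\delta_0$. This holds at $k=0$. Choose $c$ so small that $H_i^0\ge N$ for all $i$.

Suppose $\mathcal P_i$ is feasible at the triggering instant $k$. By (4) and (5), the maximum in (6) is at most $a_i$. Thus $\Gamma(l)\le\kappa\eta a_i^l/(a_i-1)$, which gives $H\ge H_i^0\ge N$.

Let $e(l)=x_i(k+l)-\hat x_i(l)$. We claim that $\|e(l)\|_{P_i(k+l)}\le\Gamma(l)$ for $l\le H$. This is true for $l=0$. If it is true for some $l<H$, then $\|e(l)\|\le d$, and the mean value inequality together with (6) proves it for $l+1$.

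Hence $\|e(l)\|\le d$ for $l\le H$. Since $H\ge N$, we have $\hat x_i(H)=\bar x_i(k+H)$, so $\mathcal P_i$ is feasible at the next trigger. Every agent stays within $\alpha+d\le2\alpha$ of its reference at all times. Admissibility and the cost bound now follow from (4).

Finally, $d/\bar\delta\in[\delta_0,1]$, so (8) gives $\limsup_pR_{i,p}\log(\bar\delta_p/\eta_p)\le\lambda_i+2\varepsilon$. The set $\mathcal A_{\rm s}$ is closed, $\varepsilon$ is arbitrary, and regular references approximate all references. Therefore $\mathcal R\subseteq\mathcal A_{\rm s}$. ∎

### 4.2 Optimality

The converse needs three lemmas. The first reverses the usual Gronwall estimate: if a whole curve of errors stays small, then its derivative cannot grow fast. The proof is a simple case of Yomdin's rescaling method [16].

**Lemma 1.** Let $f_i\in C^r$ with $2\le r<\infty$, and let $\varepsilon>0$. There are $\delta_1,C>0$ with the following property. Let $d\le\delta_1$, and let $\sigma_0,\dots,\sigma_H:[0,1]\to\mathcal K_i$ be $C^r$ curves with $\sigma_{l+1}=f_i(\sigma_l,u(l))$ and $u(l)\in\mathcal U_i$. Suppose that every $\sigma_l$ has an image of diameter at most $d$, and that $\|\sigma_0^{(j)}\|_\infty\le d$ for $1\le j\le r$. Then

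$$\|\sigma_l'\|_\infty\le C\,d\,e^{(\Lambda/r+\varepsilon)l},\qquad 0\le l\le H.$$

*Proof.* For a curve $\psi$ and $h\in(0,1]$, put $|\psi|_h=\max_{1\le j\le r}h^j\|\psi^{(j)}\|_\infty$. There is $c_r\ge1$, depending only on $r$ and $n_i$, such that

$$|\psi|_h\le c_r\big(\operatorname{diam}\psi+h^r\|\psi^{(r)}\|_\infty\big). \tag{9}$$

This is the Landau–Kolmogorov inequality. To obtain it, rescale any subinterval of length $h$ to $[0,1]$, subtract the Taylor polynomial of degree $r-1$, and use the equivalence of norms on polynomials of that degree.

Let $A=2c_r$. Choose an integer $m\ge1$ with $\log(2A)\le\varepsilon rm$, and put $q=(2Ae^{\Lambda m})^{1/r}$. We claim that

$$|\sigma_{jm}|_{q^{-j}}\le Ad\qquad\text{whenever }jm\le H.$$

The case $j=0$ is a hypothesis. Suppose $\sigma=\sigma_{jm}$ satisfies $|\sigma|_h\le Ad$ with $h=q^{-j}$. Write $\psi=\sigma_{(j+1)m}=F\circ\sigma$, where $F$ is a composition of $m$ steps. Along $\sigma$ we have $\|DF\|\le e^{\Lambda m}$, and the derivatives of $F$ up to order $r$ are bounded in terms of $m$.

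By the chain rule, $\psi^{(r)}$ is the sum of $DF\,\sigma^{(r)}$ and of terms containing at least two derivatives of $\sigma$, whose orders add up to $r$. If $\delta_1$ is small enough, it follows that

$$h^r\|\psi^{(r)}\|_\infty\le e^{\Lambda m}Ad+C_m(Ad)^2\le2e^{\Lambda m}Ad=q^rd .$$

Applying (9) at scale $h/q$ gives $|\psi|_{h/q}\le2c_rd=Ad$, which proves the claim.

In particular, $\|\sigma_{jm}'\|_\infty\le Ad\,q^j\le Ad\,e^{(\Lambda/r+\varepsilon)jm}$. Intermediate times cost at most a further factor $e^{\Lambda m}$. ∎

The second lemma closes a trajectory into a reference, in the manner of the periodic approximations in [10].

**Lemma 2.** Suppose Assumptions 1 and 2 hold. Consider a nominal trajectory from $x^0$ that stays in a compact subset of $\mathcal X\times\mathcal U$ and has upper average cost at most $J$. Suppose $\beta_i\ge0$ and

$$\limsup_{k\to\infty}k^{-1}\log\|\Phi_i(k,s)\|\le\beta_i\qquad\text{for all }i\text{ and }s.$$

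Then $(J,\beta)\in\mathcal R$. The same holds for $\mathcal R_{\det}$ if $\|\Phi_i\|$ is replaced by $|\det\Phi_i|^{1/n_i}$.

*Proof.* Choose times $s_j\to\infty$ along which the $\nu$-step windows starting at $s_j$ converge. The limit window lies in $\mathcal X\times\mathcal U$ and leads from some $x^*$ to some $y^*$. By Assumption 2, a nearby window with the same end points is regular for all agents. By the implicit function theorem, every state near $x^*$ can then be steered in $\nu$ steps, within $\mathcal X\times\mathcal U$, to every state near $y^*$.

Fix $s=s_{j_0}+\nu$ with $j_0$ large, so that $x(s)$ is near $y^*$. For large $j$, follow the trajectory up to time $s_j$, steer back to $x(s)$, and repeat this cycle. The result is a reference $\gamma_j$ with period $s_j-s+\nu$. Its one-period transition matrix has spectral radius at most $e^{\Lambda\nu}\|\Phi_i(s_j,s)\|$. Therefore $\limsup_j\lambda_i(\gamma_j)\le\beta_i$ and $\limsup_jJ(\gamma_j)\le J$. The argument for determinants is identical. ∎

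The third lemma supplies disturbances under which the closed loop is itself a nominal trajectory. Under Assumption 3, fix a closed ball $\mathcal B_i\subset\mathcal U_i$ for each agent. Put $\theta=c_0\eta$, where $c_0>0$ is a constant with $c_0\operatorname{diam}(\mathcal U_i)\sup_{\mathcal X_i\times\mathcal U_i}\|\partial_uf_i\|\le1/2$ for all $i$. We take $\eta$ so small that $\theta\le1$.

**Lemma 3.** Let an $(\eta,\delta)$-admissible scheme with cost $J$ be driven by

$$w_i(k)=f_i(x_i(k),v_i(k))-f_i(x_i(k),u_i(k)), \tag{10}$$

where $v_i(k)=u_i(k)$ or, under Assumption 3, $v_i(k)\in(1-\theta)u_i(k)+\theta\mathcal B_i$. Then $\|w_i(k)\|\le\eta/2$, and $(x,v)$ is a nominal trajectory in a compact subset of $\mathcal X\times\mathcal U$. Its upper average cost is at most $J+o(1)$ as $\eta\to0$, uniformly over schemes.

*Proof.* If the earlier disturbances have norm at most $\eta$, then $x(k)\in\mathcal X$ by (2), and the choice of $c_0$ gives $\|w_i(k)\|\le\eta/2$. This proves the bound by induction.

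Changing $w(k)$ by at most $\eta/2$ must leave $x(k+1)$ in $\mathcal X$. Hence $x(k+1)$ is at distance at least $\eta/2$ from the complement of $\mathcal X$. The inputs $v$ lie in a compact subset of $\mathcal U$ because the planned inputs do, using convexity where $v\ne u$. Finally, $\|v-u\|=O(\eta)$ and $\ell$ is uniformly continuous on bounded sets. ∎

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $\delta_p\to0$. Let $\mathbf 1=(1,\dots,1)$, and read $\Lambda/r$ as zero if $r=\infty$.

i) If $(J,\beta)\in\mathcal A_{\rm s}$, then $(J,\beta+(\Lambda/r)\mathbf 1)\in\mathcal R$.

ii) Under Assumption 3, the same holds for every $(J,\beta)\in\mathcal A_{\rm e}$.

In particular, for $C^\infty$ agents,

$$\mathcal A_{\rm s}=\mathcal R,\qquad\text{and under Assumption 3,}\qquad\mathcal A_{\rm e}=\mathcal A_{\rm s}=\mathcal R .$$

*Proof.* Fix a finite $r$ and $\varepsilon>0$, and write $\chi=\Lambda/r+\varepsilon$. Consider an admissible scheme with $\delta$ and $\eta/\delta$ small. We construct a disturbance of the form (10) such that, along the resulting nominal trajectory,

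$$\|\Phi_i(k,s)\|\le C\,\frac\delta\eta\,e^{\chi(k-s)}\qquad\text{whenever }k_i^t\le s\le k\le k_i^{t+1}. \tag{11}$$

Each Jacobian has norm at most $e^\Lambda$, and $\eta\le\delta$. It is therefore enough to prove (11) for $k_i^t+\nu\le s\le k<k_i^{t+1}$, since the remaining steps only change $C$.

*Case 1: self-triggered schemes.* Take $w=0$, so that the states equal the predictions. Fix a unit vector $e$. For $a\in[0,1]$, consider the run whose only nonzero disturbance is $w_i(s-1)=a\eta e$. The plan of agent $i$ and the time $k_i^{t+1}$ were fixed before this disturbance took effect, so they do not depend on $a$.

Let $\sigma_l(a)$ be the state of agent $i$ at time $s+l$ in this run. By (2), these curves stay within $\delta$ of the prediction up to time $k$. Lemma 1 applies with $d=2\delta$. Since $\sigma_{k-s}'(0)=\eta\,\Phi_i(k,s)e$, we obtain (11).

*Case 2: event-triggered schemes.* Now the next trigger can react to the disturbance, so we choose a disturbance that exhausts the plan as early as possible. At a trigger of agent $i$, let $\mathcal V$ be the set of sequences

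$$v(l)=(1-\theta)\hat u_i(l)+\theta b(l),\qquad b(l)\in\mathcal B_i .$$

Put $\xi_{\mathbf v}(l)=\varphi_i(l;x_i(k_i^t),\mathbf v)$. Let $H^*$ be the least $l$ for which some $\mathbf v\in\mathcal V$ has $\|\xi_{\mathbf v}(l)-\hat x_i(l)\|>\delta$, and select such a $\mathbf v$. If there is no such $l$, put $H^*=\infty$ and select any $\mathbf v\in\mathcal V$. Use this $\mathbf v$ in (10) until the agent triggers again. Do this for every agent and every trigger.

The true state then follows $\xi_{\mathbf v}$, so (2) forces $k_i^{t+1}-k_i^t\le H^*$. By the minimality of $H^*$, *all* the trajectories $\xi_{\mathbf v'}$ with $\mathbf v'\in\mathcal V$ stay within $\delta$ of the prediction before $k_i^{t+1}$. They are thus within $2\delta$ of the true state and lie in $\mathcal K_i$.

Let $\mathbf b\in\mathcal B_i^\nu$ be the part of $b$ used at times $s-\nu,\dots,s-1$. Given $\mathbf b'\in\mathcal B_i^\nu$, replace $\mathbf b$ by $\mathbf b+a(\mathbf b'-\mathbf b)$ with $a\in[0,1]$, and let $\sigma_l(a)$ be the corresponding state at time $s+l$. The derivatives of $\sigma_0$ of orders $1,\dots,r$ are at most $C\theta\le2\delta$. Lemma 1, evaluated at $a=0$, gives

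$$\theta\,\|\Phi_i(k,s)\,G_i\,(\mathbf b'-\mathbf b)\|\le C\delta e^{\chi(k-s)},$$

where $G_i$ is taken on this window. Differences of points of $\mathcal B_i^\nu$ cover a fixed ball about the origin, so $\|\Phi_i(k,s)G_i\|\le C(\delta/\eta)e^{\chi(k-s)}$. By Assumption 3, $G_i$ has a uniformly bounded right inverse. This proves (11).

*Conclusion.* Take $C\ge1$ and multiply (11) over consecutive intervals. For all $s\le k$,

$$\log\|\Phi_i(k,s)\|\le\mathcal T_i(k)\log(C\delta/\eta)+\chi k .$$

Apply this to the schemes in Definition 1. Lemmas 2 and 3 give

$$\Big(J_p+o(1),\ \big(R_{i,p}\log(C\delta_p/\eta_p)+\chi\big)_i\Big)\in\mathcal R .$$

The products $R_{i,p}\log(\delta_p/\eta_p)$ are bounded, so $R_{i,p}\log C\to0$. The set $\mathcal R$ is closed and is preserved by increasing any coordinate. Letting $p\to\infty$ and then $\varepsilon\to0$ proves i) and ii). For $C^\infty$ agents, let $r\to\infty$ and use Theorem 1. ∎

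**Remark 2.** For $C^\infty$ agents under Assumption 3, neither monitoring nor online neighbor information improves the leading-order trade-off. The optimal rates are obtained by choosing the reference jointly and then triggering each agent according to its own exponent.

### 4.3 Finite Smoothness

The term $\Lambda/r$ in Theorem 2 i) is of the correct order. The example uses rapid oscillations of small amplitude, an idea familiar from entropy counterexamples in finite smoothness [17].

**Theorem 3.** For every finite $r\ge2$, there are a single $C^r$ agent satisfying Assumption 2 with $\Lambda\le\log3$, a stage cost, and a sequence with $\delta_p\to0$ and $\eta_p/\delta_p\to0$, such that $J^*=r/(2r+1)$ satisfies

$$(J^*,0)\in\mathcal A_{\rm s},\qquad\text{whereas}\qquad (J^*,\beta)\in\mathcal R\ \text{ implies }\ \beta\ge\frac{\log2}{4r+2}.$$

*Proof.* The state is $(y,z)\in\mathbb R^2\times\mathbb R^2$, with $\mathcal X=\{\|y\|<1,\|z\|<1\}$ and $x^0=0$. For $j\ge1$, let $\omega_j=2^{j/r}$, $b_j=2^{-j-4}/\omega_j$, and

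$$W_j(y)=b_j(2+y_2)(\cos\omega_jy_1,\ \sin\omega_jy_1),\qquad S_j(y)=W_j(y)-2^{-j}y .$$

The input consists of a scalar $s$, which selects one of the following modes, and a vector $v\in\mathbb R^4$ with $\|v\|<1$, which is added to the image.

| Mode | Range of $s$ | Image of $(y,z)$ | Cost |
|---|---|---|---|
| $\mathsf E$ | $(2,3)$ | $(2y,\ 2y)$ | $0$ |
| $\mathsf D$ | $(4,5)$ | $(y,\ z/2)$ | $1$ |
| $\mathsf W_j$ | open middle third of $(\frac1{j+1},\frac1j)$ | $(z+S_j(y),\ z+S_j(y))$ | $3$ |

To define $f$ for all $s$, join the maps $(2y,2y)$, $(y,z/2)$ and $(z,z)$ by fixed cutoffs in $s$, and add $\sum_j\zeta_j(s)(S_j(y),S_j(y))$. Here $\zeta_j$ is supported in $(\frac1{j+1},\frac1j)$, equals one on the middle third, and has derivatives $O(j^{2r})$ up to order $r$. On bounded sets, the derivatives of $S_j$ up to order $r$ are $O(2^{-j/r})$. The series thus converges in $C^r$. The cost extends continuously, Assumption 2 holds with $\nu=1$ because of $v$, and the table gives $\Lambda\le\log3$.

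*Step 1: exponents of references.* On $\mathcal X$, the columns of $DW_j$ are orthogonal, with lengths $b_j\omega_j(2+y_2)$ and $b_j$. Hence

$$\|DW_j\|\le2^{-j-2},\qquad |\det DW_j|^{1/2}\ge2^{-(1+\frac1{2r})j-4}.$$

Consider a period that is not made of $\mathsf D$ steps only. After a cyclic shift, split it into blocks, each consisting of $n\ge0$ steps $\mathsf D$ followed by one other step. The Jacobian of each block preserves the plane $\{y=z\}$. On this plane it acts as $2I$ if the last step is $\mathsf E$, and as

$$Q=(2^{-n}-2^{-j})I+DW_j$$

if the last step is $\mathsf W_j$. When $n\ne j$, the least singular value of $Q$ is at least $\frac14\max\{2^{-n},2^{-j}\}$. When $n=j$, we have $Q=DW_j$. In both cases $|\det Q|^{1/2}\ge2^{-(1+\frac1{2r})n-4}$.

Let $n_E,n_D,n_W$ count the modes in a period of length $T$, so that $TJ(\gamma)=n_D+3n_W$. The spectral radius is at least the square root of the absolute determinant on the invariant plane. Therefore

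$$\frac{T\lambda(\gamma)}{\log2}\ge n_E-\Big(1+\frac1{2r}\Big)n_D-4n_W\ge T-\Big(2+\frac1{2r}\Big)TJ(\gamma).$$

The outer inequality is trivial for a period made of $\mathsf D$ steps only. Thus $\beta\ge(1-(2+\frac1{2r})J)\log2$ on $\mathcal R$. At $J=J^*$ the right side equals $(\log2)/(4r+2)$.

*Step 2: an open-loop scheme.* For large $j$, take $\eta=b_j$ and $\delta=1/j$. Let $m$ be the largest integer with $2^mb_j\le\delta/100$, so that $m=(1+1/r)j-O(\log j)$. Set $v=0$ and repeat forever the cycle consisting of $j$ steps $\mathsf D$, one step $\mathsf W_j$, and $m$ steps $\mathsf E$.

Suppose a cycle starts with $\|y\|,\|z\|\le\delta/8$ and $\|y-z\|\le2\eta$, as the first one does. For every disturbance:

- During the $\mathsf D$ steps, both norms are at most $\delta/8+j\eta\le\delta/4$. At their end, $\|z-2^{-j}y\|\le(2^{1-j}+2+j2^{-j})\eta\le4\eta$.
- After the step $\mathsf W_j$, both norms are at most $4\eta+3b_j+\eta=8b_j$.
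- After $l\le m$ steps $\mathsf E$, both norms are at most $9\cdot2^lb_j\le\delta/8$, and $\|y-z\|\le2\eta$.

The next cycle therefore starts under the same conditions. Every trajectory, including the prediction, stays within $\delta/2$ of the origin. The scheme is admissible with a single trigger, and its cost $(j+3)/(j+1+m)$ tends to $J^*$. ∎

### 4.4 Invertible Agents

Theorem 2 involves spectral radii of long products and requires accurate predictions. Both features disappear when the agents can rotate their own error directions. A *loop* is a finite nominal trajectory in $\mathcal X\times\mathcal U$ that returns to its initial state.

**Assumption 4.**

1) For $u_i\in\mathcal U_i$, the map $f_i(\cdot,u_i)$ is injective on $\mathcal X_i$ and has a nonsingular Jacobian there.

2) There is a loop of length $\tau$ at some $x^\circ\in\mathcal X$ with two properties for every $i$. The matrix $\Phi_i=\Phi_i(\tau,0)$ is similar to a positive multiple of a matrix in $SO(n_i)$. Moreover, the map

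$$\mathbf u_i\mapsto\big(\varphi_i(\tau;x_i^\circ,\mathbf u_i),\ (\det\Phi_i)^{-1/n_i}\Phi_i\big)\in\mathbb R^{n_i}\times SL(n_i)$$

has a surjective derivative at the inputs of the loop.

3) The periodic part of every reference can be reached from $x^\circ$, and steered to $x^\circ$, by nominal trajectories in $\mathcal X\times\mathcal U$.

The proof below adapts two known ideas. One is the mixing of expanding and contracting directions [18], [19]. The other is the volume argument for invariance entropy [9].

**Theorem 4.** Suppose Assumptions 1, 3 and 4 hold, where $r=2$ is enough. For any tolerances $\delta_p\in(0,\infty]$ with $\eta_p/\bar\delta_p\to0$,

$$\mathcal A_{\rm e}=\mathcal A_{\rm s}=\mathcal R=\mathcal R_{\det}.$$

*Proof.* By Theorem 1, it suffices to show $\mathcal R_{\det}\subseteq\mathcal R$ and $\mathcal A_{\rm e}\subseteq\mathcal R_{\det}$.

*Step 1: $\mathcal R_{\det}\subseteq\mathcal R$.* By Assumption 4 and the submersion theorem, small perturbations of the given loop realize all normalized transition matrices in an open set $\mathcal O_i\subset SL(n_i)$. The sets can be taken so small that the agents may choose their perturbations independently within the constraints.

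Matrices of finite order are dense in $SO(n_i)$, so each $\mathcal O_i$ contains one. For a common multiple $q$ of their orders, the product set $\mathcal O_i^q$ is a neighborhood of the identity. Its powers increase and exhaust the connected group $SL(n_i)$. By compactness, one power contains $SO(n_i)$ for every $i$. Hence there is a length $\tau'$ such that, for any $O_i\in SO(n_i)$, some loop of length $\tau'$ at $x^\circ$ has transition matrices $c_iO_i$ with $0<c_i\le e^{\Lambda\tau'}$.

Let $\gamma$ be a reference. Form a loop at $x^\circ$ that goes to the cycle of $\gamma$, runs through it $j$ times, and returns. Let $B_i=U_i\Sigma_iV_i^T$ be a singular value decomposition of its transition matrix. Let $\Pi_i$ be the matrix of a cyclic permutation of all coordinates, with one sign chosen so that $O_i=V_i\Pi_iU_i^T$ has determinant one. Then

$$(O_iB_i)^{n_i}=V_i(\Pi_i\Sigma_i)^{n_i}V_i^T=\pm|\det B_i|\,I .$$

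Append the loop realizing these $O_i$. The combined loop has spectral radii $c_i|\det B_i|^{1/n_i}$. It can be reached from $x^0$ by way of $\gamma$, and so defines a reference $\gamma_j$. The number of added steps does not depend on $j$. Thus $J(\gamma_j)\to J(\gamma)$ and $\limsup_j\lambda_i(\gamma_j)\le\mu_i(\gamma)$.

*Step 2: $\mathcal A_{\rm e}\subseteq\mathcal R_{\det}$.* Fix $\varepsilon>0$ and an admissible scheme with small $\eta$. At a trigger of agent $i$, consider

$$\mathbf b\mapsto\theta^{-1}\varphi_i\big(\nu;x_i(k_i^t),(1-\theta)\hat{\mathbf u}_i+\theta\mathbf b\big),\qquad\mathbf b\in\mathcal B_i^\nu .$$

Its derivative is within $O(\theta)$ of the fixed matrix $G=G_i(x_i(k_i^t),\hat{\mathbf u}_i)$, which has a uniformly bounded right inverse $G^+$. We use Graves' theorem [20]: if the derivative of a map is within $1/(2\|G^+\|)$ of $G$ on a closed ball of radius $a$, then its image contains a ball of radius $a/(2\|G^+\|)$. It follows that disturbances (10) can place the state, $\nu$ steps after the trigger, anywhere in a ball $Y$ of radius $\eta/C$.

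For $y\in Y$ and $l\ge\nu$, let $\xi_y(l)$ be the nominal state under the plan, started from $\xi_y(\nu)=y$. Put $D_l(y)=|\det\partial_y\xi_y(l)|$ and

$$Y_l=\{y\in Y:\ \xi_y(j)\in\mathcal X_i\text{ and }\|\xi_y(j)-\hat x_i(j)\|\le\delta\text{ for }\nu\le j\le l\}.$$

The map $y\mapsto\xi_y(l)$ is injective on $Y_l$. A change of variables therefore gives $\int_{Y_l}D_l\le C\bar\delta^{\,n_i}$. Multiply by $e^{-\varepsilon l}$, sum over $l$, and divide by the volume of $Y$. We obtain a point $y\in Y$ with

$$D_l(y)\le C(\bar\delta/\eta)^{n_i}e^{\varepsilon l}\qquad\text{for every }l\text{ such that }y\in Y_l .$$

Use (10) to steer toward this $y$, and afterwards take $v_i=u_i$, until the agent triggers again. By (2), $y\in Y_l$ whenever $\nu\le l<k_i^{t+1}-k_i^t$. The first $\nu$ steps and the last step of an interval contribute bounded factors. Doing this at every trigger of every agent yields

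$$n_i^{-1}\log|\det\Phi_i(k,0)|\le\mathcal T_i(k)\log(C\bar\delta/\eta)+\varepsilon k .$$

Since $\Phi_i(s,0)$ is nonsingular, $|\det\Phi_i(k,s)|$ has the same growth rate for each fixed $s$. Lemmas 2 and 3 now complete the argument exactly as in Theorem 2. ∎

**Remark 3.** The set $\mathcal R_{\det}$ is determined by the averages of the stage costs $\ell$ and $n_i^{-1}\log|\det\partial_xf_i|$. The references of Step 1 can have long periods, however, and $\eta$ must be small relative to the error amplification within a period. The theorem gives no convergence rate in $\eta$.

## 5 Illustrative Examples

**(i) Nonholonomic agents.** The example in [4] consists of unicycles with position $q\in\mathbb C$, heading $\phi$ and sampling period $h$:

$$q^+=q+hve^{\mathrm i\phi},\qquad\phi^+=\phi+h\omega .$$

A two-step window is regular unless its second speed is zero and its first turn is a multiple of $\pi$. In that case, increasing the first turn slightly and decreasing the second equally makes it regular without moving the end point. So Assumption 2 holds with $\nu=2$.

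All Jacobians are upper triangular with unit diagonal, so $\lambda_i(\gamma)=0$ for every reference. By Theorem 1, the best reference cost is achievable with $\beta=0$. The Lipschitz estimate used in [4], where $L_i=0.5$, corresponds to $\beta_i=\log1.5$. The ratio between the achievable intervals and those certified by that estimate is therefore unbounded as $\eta/\delta\to0$.

**(ii) A trade-off with a coupled cost.** Let $f_i=e^{x_i}+u_i$, $\mathcal X=(0,1)^M$ and $\mathcal U_i=(-3,0)$, and let $\ell=\ell(x)$ be convex. Every sequence of states in $\mathcal X$ is a nominal trajectory, and Assumptions 3 and 4 hold with $\nu=\tau=1$. Since $\log\partial_xf_i=x_i$, Theorem 4 and Jensen's inequality give

$$\mathcal A_{\rm e}=\mathcal A_{\rm s}=\{(J,\beta):\ J\ge\ell(\xi)\text{ and }\beta_i\ge\xi_i\text{ for all }i,\text{ for some }\xi\in[0,1]^M\}.$$

**(iii) Triggering more slowly than the linearization allows.** Consider pendulum-like agents with state $x_i=(q_i(k),q_i(k-1))$ and

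$$q_i(k+1)=\tfrac73q_i(k)+2\sin q_i(k)-\tfrac43q_i(k-1)+u_i(k).$$

Take $\mathcal X=(-\pi,\pi)^{2M}$, $\mathcal U_i=(-20,20)$, $x^0=0$, and any positive semidefinite quadratic cost. Every sequence of angles in $(-\pi,\pi)$ is realizable. Assumption 3 holds with $\nu=2$, and parts 1) and 3) of Assumption 4 are immediate. The Jacobian is

$$A(V)=\begin{bmatrix}V&-b\\1&0\end{bmatrix},\qquad V=\tfrac73+2\cos q_i,\qquad b=\tfrac43 .$$

For part 2), take the constant loop $q_i=2\pi/3$ with $\tau=5$. There $V=4/3$, so $A(V)$ has non-real eigenvalues. The angles at times 4 and 5 determine the end state. Those at times 1, 2 and 3 vary $V_1,V_2,V_3$ freely, because $\sin(2\pi/3)\ne0$. Three entries of $A(V_3)A(V_2)A(V_1)$ are $-bV_2$, $V_1V_2-b$ and $b^2-bV_2V_3$. Their differentials are independent since $V_2\ne0$, which proves the rank condition.

The determinant is constant, so Theorem 4 gives

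$$\mathcal A_{\rm e}=\mathcal A_{\rm s}=\{J\ge0,\ \beta_i\ge\tfrac12\log\tfrac43\approx0.144\}.$$

By contrast, the linearization at the origin has eigenvalues $4$ and $1/3$. For the linearized agents, Theorem 2 requires $\beta_i\ge\log4\approx1.386$ when $\delta_p\to0$. Exploiting the nonlinearity thus divides the triggering rate by more than nine, at no asymptotic cost.

The optimal references are explicit. Stay at $q_i=0$ for $T-1$ steps, then spend one step at an angle with $\cos q_i=-5/6$. The one-period matrix $A(13/3)^{T-1}A(2/3)$ has trace $2\cdot3^{-T}$ and determinant $(4/3)^T$. Its eigenvalues are therefore non-real, with modulus $(4/3)^{T/2}$, while the average cost is $O(1/T)$.

## 6 Conclusions

For locally controllable, dynamically decoupled $C^\infty$ agents whose predictions must be accurate, the leading-order trade-off between cost and self-triggering rates is given by the top Floquet exponents of periodic references. An asynchronous DMPC algorithm attains it. With convex input sets and controllable linearizations, centralized event triggering cannot improve on it. For $C^r$ agents the self-triggered characterization can fail, by an amount of order $1/r$. Under the invertibility, rank and connectivity conditions of Theorem 4, the mean exponent determines the rate, with or without an accuracy requirement.

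Three cases remain open: a fixed tolerance without Assumption 4, random rather than worst-case disturbances, and agents coupled through their dynamics.
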